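# Prescribing the Limiting Distribution of a Forgetful Learning Process on Continua with the Disjoint Arcs Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which probability distributions are generated, as least fixed points in a probabilistic power domain, by weakly hyperbolic iterated function systems, that is, by learning rules which forget their initial state. Let $X$ be a Peano continuum with the disjoint arcs property, such as a compact connected manifold of dimension at least three, the Menger curve or the Hilbert cube. We show that every non-atomic probability measure with support $X$ is generated exactly by two continuous maps, with any prescribed positive probabilities. The state of the system can also be made to approximate in probability any function of the input history which has this distribution. It follows that any measurable two-map rule preserving such a measure can be made forgetful, by a change which is small in measure, without altering the measure. We then construct a non-atomic measure of full support on a dendrite which no weakly hyperbolic system generates, so the theorem does not extend to all Peano continua.

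## 1 Introduction

A probability measure on a compact metric space is the least upper bound of a chain of simple valuations on the upper space [4]. For the invariant measure of an iterated function system (IFS) with probabilities [11], such a chain is produced by a finite rule. The maps need not be contractions. It is enough that the IFS be *weakly hyperbolic*, meaning that every branch of its tree shrinks to a point [5,6]. Edalat [6] used this to describe the limiting distributions of binary learning automata and of the couplings in forgetful neural nets, and to compute expected values for them. The scope of the method depends on the converse question: which distributions can such a rule generate?

The inverse problem for measures has mostly been treated as one of approximation, with a growing number of contractions [2,7]. Exact solutions are available in special cases. On the interval, a non-atomic measure of full support is generated by conjugating two affine maps by its distribution function. On a finite-dimensional cube, the Oxtoby–Ulam theorem [15] gives a similar reduction if the boundary has measure zero.

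On other spaces, earlier work concerns the support alone. Hata [10] showed that a connected attractor is a Peano continuum, and asked about the converse. Karasová and Vejnar [12] proved the converse when there are uncountably many local cut points, and asked whether the Hilbert cube is an attractor. Vejnar [16] showed that the circle is not the attractor of a weakly hyperbolic pair of maps.

We solve the inverse problem exactly for non-atomic measures of full support on Peano continua with the disjoint arcs property. Every such measure is generated by two maps, and the probabilities can be chosen in advance. The response of the system to its input history can also be prescribed, up to an arbitrarily small error in probability. The approximation theorems for networks with fading memory, such as [9], use auxiliary state variables and an output map; here there are neither. The maps we obtain are only continuous, and we claim no rate of convergence.

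The proof rests on a hyperbolic IFS on a dendrite, constructed in Section 3, whose maps factor through every space and measure of the above kind. Sections 4 and 5 establish this factorisation, and Section 6 applies it to learning rules. Section 7 shows that the theorem fails if atoms are allowed. It also shows that the theorem fails on a certain dendrite, for any number of maps. Thus the analogue of Hata's question for non-atomic measures has a negative answer in general.

## 2 Domain-theoretic Setting

In this section we recall what is needed from [4,5,6] and state the main theorem.

Let $(X,d)$ be a compact metric space, $\mathbf UX$ its upper space and $\mathbf P^1\mathbf UX$ the normalised probabilistic power domain. An *IFS with probabilities* is a finite family of continuous maps $f_i:X\to X$ with weights $p_i>0$ of sum 1. For a word $w=w_1\dots w_n$, put $f_w=f_{w_1}\circ\dots\circ f_{w_n}$ and $p_w=p_{w_1}\cdots p_{w_n}$. The transition operator $T\mu=\sum_ip_i\,\mu\circ f_i^{-1}$ on $\mathbf P^1\mathbf UX$ has the least fixed point

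$$\bigsqcup_{n\ge0}T^n\delta_X=\bigsqcup_{n\ge0}\ \sum_{|w|=n}p_w\,\delta_{f_wX}. \tag{1}$$

Let $\Sigma$ be the space of infinite words $\omega=\omega_1\omega_2\dots$, with the shift $\sigma$ and the product measure $\mathbb P$ given by the $p_i$. We regard $\omega$ as an input history in which $\omega_1$ is the latest input.

The IFS is *weakly hyperbolic* if, for every $\omega$, the set $\bigcap_nf_{\omega_1\dots\omega_n}X$ consists of one point $\Psi(\omega)$. By König's Lemma, this is equivalent to $\max_{|w|=n}\operatorname{diam}f_wX\to0$. The *state map* $\Psi:\Sigma\to X$ is then continuous, and

$$\Psi(\omega)=f_{\omega_1}\Psi(\sigma\omega). \tag{2}$$

The law of $\Psi$ is the unique invariant probability measure. It has support $\Psi(\Sigma)$, and it is the fixed point (1) under the usual identification of points with singletons. We say that the IFS *generates* this measure.

A *Peano continuum* is a compact, connected, locally connected metric space. A *region* is a non-empty connected open set. In a Peano continuum, regions are path connected and form a base, and components of open sets are regions. A *dendrite* is a Peano continuum containing no simple closed curve. Two points of a dendrite are joined by a unique arc, which lies in every subcontinuum containing both. Hence the intersection of two subcontinua of a dendrite is connected, and three subcontinua which meet pairwise have a common point. See [14] for these facts.

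A space has the *disjoint arcs property* if any two paths in it can be uniformly approximated by paths with disjoint images. Standard examples are manifolds of dimension at least three, with or without boundary, the Menger curve and the Hilbert cube [3,13].

**Theorem 2.1** *Let $X$ be a Peano continuum with the disjoint arcs property, and let $\mu$ be a non-atomic Borel probability measure with support $X$. Let $p_0,p_1>0$ with $p_0+p_1=1$. Let $\psi:\Sigma\to X$ be a Borel map with law $\mu$, and let $\varepsilon>0$. Then there is a weakly hyperbolic IFS $\{X;f_0,f_1;p_0,p_1\}$ which generates $\mu$ and whose state map satisfies*

$$\mathbb P\{d(\Psi,\psi)\ge\varepsilon\}<\varepsilon.$$

Since $\mathbb P$ is non-atomic, a Borel map with law $\mu$ always exists. We therefore have:

**Corollary 2.2** *For $X$, $\mu$, $p_0$, $p_1$ as in Theorem 2.1, there is a weakly hyperbolic pair of continuous maps $f_0,f_1:X\to X$ with $\mu=\bigsqcup_nT^n\delta_X$.*

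In particular, the Hilbert cube is the attractor of such a pair. Contractions would not suffice. A measure generated by contractions gives mass at least $cr^s$ to every small ball of radius $r$ centred in its support, for some $c,s>0$. This excludes the Hilbert cube, and also many measures on Euclidean cubes.

## 3 A Hyperbolic System on a Dendrite

Fix an odd integer $q\ge13$ and put $\lambda=9/10$. We construct a dendrite $D$ and two $\lambda$-contractions $h_0,h_1$ of $D$. They form a small perturbation of the binary IFS on the unit interval. The construction does not involve $X$ or $\mu$.

Call a binary word *live* if it has the form $0^k$, or the form $u10^k$ with $|u|\le k$, where $k\ge0$. A word $u10^k$ with $|u|=k$ is *terminal* of *rank* $k$. If $w$ is live and not terminal, then $0w$ and $1w$ are live. Every non-empty live word arises in this way.

Let $D_0=I=[0,1]$. We define finite trees $D_n$, with their path metrics, and maps $h_i:D_n\to D_{n+1}$ inductively. To obtain $D_{n+1}$ from $D_n$, attach an arc $s_w$ of length $\lambda^{n+1}/q$ at the point $h_w(0)\in D_n$, for each live word $w$ of length $n$.

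We call $s_w$ a *stem* and $h_w(0)$ its *root*. The *edges* are $I$ and the stems. Each edge is parametrised linearly by $[0,1]$, a stem starting from its root. The *home* of a point $t$ is the earliest edge containing it, and $\xi(t)$ denotes the parameter of $t$ on that edge. The *parent* of a stem is the home of its root.

The maps are defined as follows.

(i) On $I$, put $h_1(x)=(x+1)/2$. The map $h_0$ runs linearly up the stem $s_\emptyset$ on $[0,1/q]$ and back down on $[1/q,2/q]$. On $[2/q,1]$, put
$$h_0(x)=\frac{qx-2}{2(q-2)}\in[0,1/2].$$

(ii) If $w$ is live and not terminal, $h_i$ maps $s_w$ linearly onto $s_{iw}$, root to root.

(iii) Let $w$ be terminal of rank $k$, and let $e$ be the parent of $s_w$. Choose an arc $J_w\subseteq e$, of length at most $3(2/3)^k$, which contains all points of $e$ within $(2/3)^k$ of the root of $s_w$. Let $z_w:s_w\to J_w$ start at that root and move at a constant speed in $[1/2,1]$, reversing direction at the ends of $J_w$. On $s_w$, put $h_i=h_i\circ z_w$.

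The maps have Lipschitz constant at most $\lambda$ on each edge. Let $D^\circ=\bigcup_nD_n$, and let $D$ be its completion. As $\sum_n\lambda^n<\infty$, the space $D$ is a dendrite, and the nearest-point retractions onto the $D_n$ converge uniformly to the identity. The $h_i$ extend to $\lambda$-contractions of $D$. Let $\Phi$ be the state map of $\{D;h_0,h_1;p_0,p_1\}$, and let $m$ be its law.

To exclude atoms, we restrict the choices in (iii). Let $R$ be the ring of rationals with odd denominator. Choose the ends of $J_w$ to have rational parameters $y_-,y_+$ on $e$. Between two turns, the parameter $x$ of a point of $s_w$ and the parameter $y$ of its image under $z_w$ satisfy $x=\pm ay+b$, where $a>0$ is determined by the speed. We take $a$ rational. By induction, the parameter $y_0$ of the root on $e$ is then rational.

Since $2^jR$ is dense in the real line for each $j$, we can choose the speed so that $a,ay_0,ay_-,ay_+\in R$. All the constants $b$ then lie in $R$: the first is $\mp ay_0$, and each turn changes $b$ by $\pm2ay_-$ or $\pm2ay_+$. Induction on the home edge now gives

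$$\xi(t)\in R\,\xi(h_it)+R\qquad(t\in D^\circ,\ i=0,1). \tag{3}$$

In case (iii), if $z_wt$ is the root of $e$, then $y=0$ and $\xi(t)\in R$ directly.

A *sweep* of a terminal stem is a subarc which $z_w$ maps bijectively onto $J_w$. A terminal stem of rank $k$ has at least

$$\frac{\lambda^{2k+2}}{6q}\left(\frac32\right)^k-2 \tag{4}$$

sweeps, and this number tends to infinity with $k$. Together with the next lemma, this shows that the image of each part of an edge is covered many times over by small stems attached to that part.

**Lemma 3.1** *Let $A$ be a non-degenerate closed subarc of an edge $e$, and let $k_0\ge0$. There are finitely many terminal stems $s_w$ of rank at least $k_0$, rooted at interior points of $A$, such that the arcs $J_w$ cover $A$.*

**Proof.** An open interval in $I$ which omits $1/2$ is the image, under $h_0$ or $h_1$, of an open interval in $I$ at least $5/3$ times as long. By repetition, every open interval of length $r$ in $I$ contains a point $h_u(1/2)$ with $r\le(3/5)^{|u|}$.

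Every stem $s_w$ is the linear image of $[0,1/q]$ under $h_{w0}$. Hence there is a constant $C_e$ such that each open subarc of $e$ of length $r$ contains a point $h_u(1/2)$ with $r\le C_e(3/5)^{|u|}$. Since $h_0(0)=0$ and $h_1(0)=1/2$, this point is the root of the terminal stem with word $u10^{|u|}$.

Choose $k_1\ge k_0$ with $C_e(3/5)^k<(2/3)^k$ for all $k\ge k_1$. Given $x\in A$, take an open subarc of $A$ with endpoint $x$ which omits the finitely many points $h_u(1/2)$ with $|u|<k_1$. It contains the root of a terminal stem $s_w$ of some rank $k\ge k_1$, at distance less than $(2/3)^k$ from $x$. The parent of $s_w$ is $e$, so $J_w$ is a neighbourhood of $x$ in $e$. The result follows by compactness. $\square$

**Lemma 3.2** *The measure $m$ has support $D$ and has no atoms.*

**Proof.** Every edge lies in $h_0D\cup h_1D$, so this compact set is $D$. Hence $\Phi$ is onto and $m$ has full support.

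For a finite or infinite word $\omega$, let $D(\omega)$ be the set of points whose home is $I$ or a stem $s_w$ with $w$ a prefix of $\omega$. We claim that

$$h_iD(\omega)\subseteq D(i\omega). \tag{5}$$

It suffices to treat finite $\omega$, and we use induction on its length. The hypothesis gives $h_w(0)\in D(w)$ for each prefix $w$ of $\omega$. So $D(\omega)$ contains the root and the parent of each of its stems. Now (5) is immediate in cases (i) and (ii). In case (iii), $z_w$ replaces a point of $D(\omega)$ by a point of $D(\omega)$ with an earlier home, and finitely many such replacements lead to case (i) or (ii).

Suppose that $m$ has atoms. Each $h_i$ maps atoms to atoms. The image of the atomic part of $m$ under the transition operator is therefore dominated by that atomic part. The two have the same mass, so they are equal. We obtain a countable Markov chain with a stationary distribution charging every state, and all its states are recurrent. In particular, every atom $t$ satisfies $h_vt=t$ for some word $v$ whose last letter is 1.

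Fix such $t$ and $v$, and put $\omega=vvv\dots$. Runs of zeros in $\omega$ are shorter than $|v|$, so its live prefixes are shorter than $2|v|$. Thus $D(\omega)$ is compact, and by (5) it contains $t=\lim_jh_v^j(0)$.

For $n=2|v|$, the only live prefixes of $1^n\omega$ are $\emptyset$ and $1$. So $h_1^nt\in I\cup s_\emptyset\cup s_1$. The stem $s_1$ is terminal with parent $I$. It follows that $x=h_1^{n+2}t$ is an atom in $[1/2,1]\subseteq I$.

Every atom $y\in I$ belongs to $R$. Indeed, $y=2\xi(h_1y)-1$, and some composition of the maps takes $h_1y$ back to $y$. By (3), $y=2ay+b$ with $a,b\in R$, and $1-2a$ is a unit of $R$.

We apply this to the atoms $h_1x$ and $h_0x$, which both lie in $I$:

$$x=2h_1(x)-1\in2R-1,\qquad x=\frac{2\big((q-2)h_0(x)+1\big)}{q}\in2R.$$

This is impossible, because $1/2\notin R$. $\square$

**Lemma 3.3** *Let $k\ge1$ and $\eta>0$. If $q$ is large enough, the word $\omega_1\dots\omega_k$ agrees with a Borel function of $\Phi(\omega)$ outside a set of probability less than $\eta$.*

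**Proof.** Put $x(\omega)=\sum_j\omega_j2^{-j}\in I$. For $x\in I$, the distance from $h_i(x)$ to $(x+i)/2$ is at most $2/q$. The supremum $\Delta$ of the distance from $\Phi(\omega)$ to $x(\omega)$ therefore satisfies $\Delta\le\lambda\Delta+2/q$, so $\Delta\le20/q$.

The law of $x(\omega)$ is non-atomic and independent of $q$. For large $q$, with probability greater than $1-\eta$, the point $x(\omega)$ is more than $20/q$ from every multiple of $2^{-k}$. In that event, the point of $I$ nearest to $\Phi(\omega)$ has leading binary digits $\omega_1,\dots,\omega_k$. $\square$

## 4 Covers with Weights and Labels

In Sections 4 and 5, $X$ and $\mu$ are as in Theorem 2.1. A *cover* is a finite indexed family $(O_v)$ of regions with union $X$; repetitions are allowed. The first three lemmas collect standard tools.

**Lemma 4.1** *Let $(O_v)$ be a cover, let $C_v\subseteq O_v$ be compact, and let $\delta>0$. There is a cover $(V_v)$ with $C_v\subseteq V_v$ and $\overline V_v\subseteq O_v$, in which each $V_v$ is a finite union of regions of diameter less than $\delta$.*

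**Proof.** Enlarge the $C_v$ to non-empty compact subsets of the $O_v$ with union $X$. Cover $C_v$ by finitely many small regions with closures in $O_v$. Add finitely many more along paths in $O_v$ to make the union connected. $\square$

We say that weights $b_v\ge0$ of sum 1 *fit* the cover $(O_v)$ if

$$\sum_{v\in A}b_v<\mu\Big(\bigcup_{v\in A}O_v\Big) \tag{6}$$

for every non-empty proper set $A$ of indices. This property survives small changes of the weights. It also survives the shrinking in Lemma 4.1, provided the $C_v$ are large enough.

**Lemma 4.2** *Let $(O_v)$ be a cover.*

(i) *Let $X'\subseteq X$ be Borel, and let $b_v\ge0$ have sum $\mu(X')$. Suppose that $\sum_{v\in A}b_v\le\mu(X'\cap\bigcup_{v\in A}O_v)$ for all $A$. Then $X'$ has a Borel partition $(E_v)$ with $E_v\subseteq O_v$ and $\mu(E_v)=b_v$.*

(ii) *Put $\beta_v=\int1_{O_v}/(\sum_w1_{O_w})\,d\mu$. If $(E_v)$ is a Borel partition of $X$ with $E_v\subseteq O_v$, and $0<c\le1$, then the weights $(1-c)\mu(E_v)+c\beta_v$ fit the cover.*

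**Proof.** For (i), apply the finite supply–demand theorem [8], taking as suppliers the cells into which the $O_v$ divide $X'$. Since $\mu$ is non-atomic, each cell can be split in the resulting proportions.

For (ii), the weights $\mu(E_v)$ satisfy the non-strict form of (6). Since $X$ is connected, some $O_v$ with $v\in A$ meets some $O_w$ with $w\notin A$. Their intersection has positive measure, so the $\beta_v$ satisfy (6) strictly. $\square$

Call a compact set $K\subseteq X$ *thin* if $U\setminus K$ is a region for every region $U$. Thin sets are nowhere dense, and finite unions of thin sets are thin. The next lemma is a version of the usual category argument for $Z$-sets [13]. It is the only place where the disjoint arcs property is used.

**Lemma 4.3**

(i) *Given finitely many non-empty open subsets of a region $U$, there is a thin continuum in $U$ which meets them all.*

(ii) *Every Borel set $E$ contains thin sets of measure arbitrarily close to $\mu(E)$.*

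**Proof.** Let $\mathcal C$ be the complete separable space of paths in $X$. The pairs with disjoint images form a dense open subset of $\mathcal C^2$. In particular, $\mathcal C$ has no isolated points. Also, each path can be approximated by $k+1$ pairwise disjoint paths, and one of these has an image of measure less than $1/k$. The paths with the latter property therefore form a dense set, which is open by outer regularity.

By Baire's theorem in $\mathcal C^{\mathbb N}$, there is a sequence $(\alpha_j)$, dense in $\mathcal C$, whose images are pairwise disjoint and have measure zero.

Let $K$ be a compact set meeting only finitely many of these images. The paths avoiding $K$ are still dense, so $K$ is nowhere dense. Let $x,y\in U\setminus K$, where $U$ is a region. Join them by a path in $U$ and approximate it by some $\alpha_j$ which avoids $K$. If the approximation is close, $\alpha_j$ lies in $U\setminus K$ and its ends lie in the components of $U\setminus K$ containing $x$ and $y$. Hence $K$ is thin.

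For (i), take a path in $U$ through the given open sets and approximate it by some $\alpha_j$. For (ii), remove all the images from $E$ and use inner regularity. $\square$

A *labelled cover* is a family $(O_v,L_v)$ in which $(O_v)$ is a cover, each $L_v$ is a subcontinuum of $D$, and

$$O_v\cap O_w\ne\emptyset\ \Longrightarrow\ L_v\cap L_w\ne\emptyset. \tag{7}$$

It can be regarded as finite information about a map from $X$ to $D$. The following lemma refines this information, using just one region for each new label. It also lets us decide in advance which regions will contain given thin sets.

**Lemma 4.4** *Let $(O_v,L_v)$ be a labelled cover, and write each $L_v$ as a finite union of subcontinua $L_{v,j}$. Let $K_1,\dots,K_r$ be pairwise disjoint thin sets, and let $t_1,\dots,t_r\in D$. There is a labelled cover $(O_{v,j},L_{v,j})$ with $O_{v,j}\subseteq O_v$ such that*

$$K_a\subseteq O_v\ \text{ and }\ t_a\in L_{v,j}\ \Longrightarrow\ K_a\subseteq O_{v,j}.$$

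**Proof.** For each $v$, the $L_{v,j}$ can be ordered so that all initial unions are connected. We can then split them off one at a time, starting from the last. So it suffices to split one label $L_0$ into two subcontinua $L'$ and $L''$, keeping the other labels.

Say that $v$ *holds* $K_a$ if $K_a\subseteq O_v$ and $t_a\in L_v$. Discard any $K_a$ which no index holds. Delete from each $O_v$ the sets $K_a$ with $t_a\notin L_v$. The result is still a labelled cover, and each index holds the same sets as before. We may therefore assume that

$$t_a\notin L_v\ \Longrightarrow\ K_a\cap O_v=\emptyset. \tag{8}$$

By Lemma 4.1, choose a cover $(V_v)$ such that $\overline V_v\subseteq O_v$ and $V_v$ contains the sets held by $v$. Let $A'$ be the set of indices $v$ with $L_v\cap L'=\emptyset$. Put

$$F'=\overline V_0\setminus\bigcup_{v\in A'}O_v,\qquad G'=O_0\setminus\bigcup_{v\in A'}\overline V_v.$$

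Define $A''$, $F''$ and $G''$ in the same way from $L''$.

We have $F'\cup F''=\overline V_0$. Otherwise $O_0\cap O_v\cap O_w\neq\emptyset$ for some $v\in A'$ and $w\in A''$. By (7), the continua $L_0,L_v,L_w$ would meet pairwise, and so have a common point. That point could lie in neither $L'$ nor $L''$. Moreover, if $0$ holds $K_a$ and $t_a\in L'$, then $K_a\subseteq F'$ by (8). The same is true for $L''$ and $F''$.

The compact set $F'$ lies in the open set $G'$, so it meets only finitely many components of $G'$. The same holds for $F''$ and $G''$. Each of these components meets $\overline V_0$, and therefore meets the region $V_0\setminus\bigcup_aK_a$. By Lemma 4.3, this region contains a thin continuum $Q$ which meets all of them.

The sets $V_0$ and $V_v\setminus Q$, for $v\ne0$, form a cover. Shrink it by Lemma 4.1 to a cover $(W_v)$ in which $W_v$ contains the sets held by $v$. The open set $O_0\setminus\bigcup_{v\in A'}\overline W_v$ contains both $Q$ and $G'$. Let $O'$ be its component containing $Q$. Then $F'\subseteq O'$. Define $O''\supseteq F''$ likewise.

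The required family consists of $(O',L')$, $(O'',L'')$ and the pairs $(W_v,L_v)$ with $v\ne0$. It covers $X$ because $W_0\subseteq F'\cup F''$. Condition (7) holds because $L'$ meets $L''$, the region $O'$ misses $W_v$ for $v\in A'$, and $O''$ misses $W_v$ for $v\in A''$. The required inclusions of the $K_a$ were established above. $\square$

## 5 Factorisation of the System

Let $S$ be the dendrite obtained from $\{0,1\}\times D$ by identifying $(0,1)$ with $(1,0)$. Since $h_0(1)=h_1(0)$, the formula $h(i,t)=h_i(t)$ defines a continuous map $h:S\to D$. Let $\nu$ be the measure on $S$ which equals $p_im$ on the $i$th copy of $D$. By Lemma 3.2, it is non-atomic and has full support. We write $S_n$ and $S^\circ$ for the unions of the two copies of $D_n$ and of $D^\circ$, and we use the terms of Section 3 in both copies.

We shall factor $h$ through $X$ by refining corresponding covers of $S$ and $X$. This general way of constructing maps is classical in continuum theory; compare [1].

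A point of $S$ is *regular* if it is interior to an edge and is not the root of a stem. Regular points are dense in every edge, and each separates $S$ into exactly two components.

A *division* of $S$ is given by a finite set of regular points, called its *cuts*. Its *pieces* are the closures of the components of the complement of the cuts. Pieces are continua of positive measure. Distinct pieces meet only at cuts, and each cut lies in exactly two pieces. Every division has refinements of arbitrarily small mesh, obtained by cutting $S_n$ finely for large $n$.

A *matching* is a division $\mathcal Y$, identified with its set of pieces, together with a cover $(O_Y)_{Y\in\mathcal Y}$ such that:

(M1) if $Y$ meets $Y'$, then $O_Y$ meets $O_{Y'}$;

(M2) if $O_Y$ meets $O_{Y'}$, then $h(Y\cap S^\circ)$ meets $h(Y'\cap S^\circ)$;

(M3) the weights $\nu(Y)$ fit the cover.

The division with the single piece $S$, together with $O_S=X$, is a matching.

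**Proposition 5.1** *Let $(\mathcal Y,(O_Y))$ be a matching. For each $Y$, let $\mathcal P_Y$ be a finite family of regions with union $O_Y$, and let $(B_P)_{P\in\mathcal P_Y}$ be a Borel partition of $Y$. Let $\mathcal P$ be the disjoint union of the families $\mathcal P_Y$, and suppose that the weights $\nu(B_P)$ fit the cover $\mathcal P$.*

*Then, for every $\delta>0$, there is a matching $(\mathcal Z,(O_Z))$ such that $\mathcal Z$ refines $\mathcal Y$ and has mesh less than $\delta$. Moreover, each piece $Z\subseteq Y$ can be assigned a region $P(Z)\in\mathcal P_Y$ with $O_Z\subseteq P(Z)$, in such a way that*

$$\sum_{Z\in\mathcal Z}\nu(Z\setminus B_{P(Z)})<\delta. \tag{9}$$

**Proof.** We call $P(Z)$ the *colour* of $Z$, and the sum in (9) the *error*. The total mass of the pieces of colour $P$ differs from $\nu(B_P)$ by at most the error. By decreasing $\delta$, we may assume that these total masses fit $\mathcal P$ whenever (9) holds.

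Join two members of $\mathcal P_Y$ if they meet. The resulting graph is connected, because $O_Y$ is connected.

*Step 1: a first colouring.* Choose compact subsets of the $B_P$ with total measure greater than $1-\delta/3$. Refine $\mathcal Y$ to a division of mesh less than $\delta$, so fine that each piece in $Y$ meets at most one of the compact sets belonging to $\mathcal P_Y$. Colour the piece accordingly, or arbitrarily within $\mathcal P_Y$ if it meets none. The error is less than $\delta/3$.

*Step 2: neighbouring pieces.* Let $c$ be a cut between two of these pieces in the same $Y$. Join their colours by a walk in $\mathcal P_Y$. Make further cuts close to $c$ along its edge, and colour the resulting string of small pieces by this walk.

At a cut between two pieces $Y,Y'$ of $\mathcal Y$, use (M1) to choose $P\in\mathcal P_Y$ and $P'\in\mathcal P_{Y'}$ which meet. Insert strings on both sides, so that the two pieces at the cut have colours $P$ and $P'$.

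A cut is not a root, so the inserted strings can be confined to arbitrarily small neighbourhoods of the cuts. As $\nu$ is non-atomic, we can keep the error below $2\delta/3$. We now have a division $\mathcal Z'$ in which pieces that meet have colours that meet.

*Step 3: the stems.* Choose $n$ so large that $S_n$ contains all cuts of $\mathcal Z'$, and (M2) holds for $\mathcal Y$ with $S_n$ in place of $S^\circ$. Put

$$L_Y=h(Y\cap S_n).$$

The continuum $Y\cap S_n$ is a finite union of non-degenerate subarcs of edges. For any $k_0\ge n$, Lemma 3.1 gives finitely many terminal stems of rank at least $k_0$, rooted in $Y\cap S_n$, whose arcs $J$ cover $Y\cap S_n$.

Each chosen stem begins its own component of $S\setminus S_n$. The components of $S\setminus S_n$ have summable measures. Hence, for large $k_0$, those begun by the chosen stems have total measure less than $\delta/3$.

Consider a chosen stem in $Y$, with arc $J$, and let $P_0$ be the colour of the piece containing it. Take a walk $P_0,P_1,\dots,P_l$ in $\mathcal P_Y$ such that $P_1,\dots,P_l$ include every member of $\mathcal P_Y$. We can bound $l$ independently of $k_0$. By (4), we may therefore assume that the stem has at least $2l$ sweeps.

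Cut the stem at a regular point in each of the sweeps numbered $1,3,\dots,2l-1$. This produces $l$ new pieces, each containing a complete sweep. Colour them $P_1,\dots,P_l$ in order, and give each the label $L_Z=h(J)$.

Do this for all the chosen stems, and call the resulting division $\mathcal Z$. Give each remaining piece $Z$ the label $L_Z=h(Z\cap S_n)$. Then (9) holds, and we have:

(a) $L_Z$ is a continuum contained in $h(Z\cap S^\circ)$.

(b) If $Z$ meets $Z'$, then $P(Z)$ meets $P(Z')$ and $L_Z$ meets $L_{Z'}$.

(c) For $P\in\mathcal P_Y$, the union $L_P$ of the labels of the pieces of colour $P$ is a continuum containing $L_Y$.

For the labels in (b), at a cut in $S_n$ both contain the image of the cut. At a cut on a chosen stem, both contain the image of its root. For (c), every chosen stem in $Y$ has a piece of colour $P$, so $L_Y\subseteq L_P$. Each label in the union meets the continuum $L_Y$, so $L_P$ is connected.

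By (c) and the choice of $n$, the family $(P,L_P)_{P\in\mathcal P}$ is a labelled cover.

*Step 4: the masses.* The weights $\nu(Z)$ fit the cover $(P(Z))_{Z\in\mathcal Z}$. Indeed, let $A$ be a non-empty proper subset of $\mathcal Z$. If $A$ omits some colour, (6) follows because the total masses of the colours fit $\mathcal P$. Otherwise, the right side of (6) is 1 and the left side is less than 1.

Call two distinct pieces *neighbours* if they meet, and let $\deg Z$ be the number of neighbours of $Z$. Take a small $c>0$. By (b), we can choose pairwise disjoint Borel sets

$$E_{ZZ'}\subseteq P(Z)\cap P(Z'),\qquad\mu(E_{ZZ'})=c,$$

one for each ordered pair of neighbours. The inequalities (6) are strict. So, for small $c$, Lemma 4.2(i) partitions the rest of $X$ into Borel sets

$$E_Z\subseteq P(Z),\qquad\mu(E_Z)=\nu(Z)-c\deg Z.$$

By Lemma 4.3(ii), choose thin sets $K_Z\subseteq E_Z$ and $K_{ZZ'}\subseteq E_{ZZ'}$ with total measure greater than $1-c$. In particular, each $K_{ZZ'}$ is non-empty. Associate with $K_Z$ a point of $L_Z$, and with $K_{ZZ'}$ a point of $L_Z\cap L_{Z'}$.

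Apply Lemma 4.4 to $(P,L_P)$, splitting each $L_P$ into the labels of the pieces of colour $P$. We obtain a labelled cover $(O_Z,L_Z)$ with $O_Z\subseteq P(Z)$. The region $O_Z$ contains $K_Z$, and it contains both $K_{ZZ'}$ and $K_{Z'Z}$ for every neighbour $Z'$ of $Z$. This gives (M1). Property (M2) follows from (7) and (a).

For (M3), let $A$ be a non-empty proper subset of $\mathcal Z$. Since $S$ is connected, there are neighbours $Z_1\in A$ and $Z_2\notin A$. The set $\bigcup_{Z\in A}O_Z$ contains $K_{Z_2Z_1}$, as well as all the sets $K_Z$ and $K_{ZZ'}$ with $Z\in A$. The corresponding sets $E$ have total measure $c+\sum_{Z\in A}\nu(Z)$. Less than $c$ was lost in passing to the thin sets, so (6) holds. $\square$

Repeated refinement gives the factorisation.

**Theorem 5.2** *Let $X$ and $\mu$ be as in Theorem 2.1. Let $\mathcal P$ be a cover, let $(B_P)_{P\in\mathcal P}$ be a Borel partition of $S$ whose weights $\nu(B_P)$ fit $\mathcal P$, and let $\eta>0$. There are continuous maps $\gamma:S\to X$ and $\pi:X\to D$ such that*

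$$\pi\circ\gamma=h,\qquad\nu\circ\gamma^{-1}=\mu,\qquad\sum_{P\in\mathcal P}\nu(B_P\setminus\gamma^{-1}P)<\eta.$$

**Proof.** Apply Proposition 5.1 to the one-piece matching, with the given data and $\delta=\eta$. This yields a matching with division $\mathcal Y_1$.

Suppose that a matching with division $\mathcal Y_n$ has been constructed. By Lemma 4.1, shrink its cover to a cover $(V_Y)$ with $\overline V_Y\subseteq O_Y$, where $V_Y$ is the union of a finite family $\mathcal P_Y$ of regions of diameter less than $1/n$. If the compact sets in that lemma are large enough, we still have a matching.

Let $\beta_P$ be the weights of Lemma 4.2(ii) for the cover formed by all the $\mathcal P_Y$. Put $\beta_Y=\sum_{P\in\mathcal P_Y}\beta_P$. For small $c>0$, the weights $(\nu(Y)-c\beta_Y)/(1-c)$ fit $(V_Y)$. By Lemma 4.2(i), they are the measures of sets $E_Y\subseteq V_Y$ which partition $X$. Partition each $E_Y$ into Borel sets $E_P\subseteq P$, for $P\in\mathcal P_Y$. The weights

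$$b_P=(1-c)\mu(E_P)+c\beta_P$$

fit the finer cover, and $\sum_{P\in\mathcal P_Y}b_P=\nu(Y)$. Since $\nu$ is non-atomic, $Y$ has a Borel partition with these weights.

Proposition 5.1 now gives a matching whose division $\mathcal Y_{n+1}$ refines $\mathcal Y_n$. Its pieces and regions have diameter less than $1/n$, and $\overline O_Z\subseteq O_Y$ whenever $Z\in\mathcal Y_{n+1}$ lies in $Y\in\mathcal Y_n$.

For $s\in S$, take a decreasing sequence of pieces $Y_n\in\mathcal Y_n$ containing $s$. Let $\gamma(s)$ be the unique point of $\bigcap_nO_{Y_n}$. By (M1), this point does not depend on the sequence. Every piece containing $s$ occurs in such a sequence, so

$$\gamma(Y)\subseteq O_Y\qquad(Y\in\mathcal Y_n,\ n\ge1). \tag{10}$$

The pieces of $\mathcal Y_n$ containing $s$ together form a neighbourhood of $s$. Hence (10) shows that $\gamma$ is continuous. The last assertion of the theorem follows from (9) and (10) for $\mathcal Y_1$.

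By (M3) and Lemma 4.2(i), for each $n$ there is a partition of $X$ into sets $E_Y\subseteq O_Y$ of measure $\nu(Y)$, where $Y\in\mathcal Y_n$. Let $g$ be a continuous real function on $X$. By (10), the integrals $\int g\circ\gamma\,d\nu$ and $\int g\,d\mu$ differ by at most the largest oscillation of $g$ on these $O_Y$. This tends to zero, so $\nu\circ\gamma^{-1}=\mu$. In particular, $\gamma$ is onto.

Suppose that $\gamma(s)=\gamma(s')$, and let $Y\ni s$ and $Y'\ni s'$ be pieces of $\mathcal Y_n$. By (10) and (M2), $h(Y)$ meets $h(Y')$. Letting $n\to\infty$ gives $h(s)=h(s')$. Thus $h=\pi\circ\gamma$ for a unique map $\pi$. It is continuous because $\gamma$ is a quotient map. $\square$

**Proof of Theorem 2.1.** Assume $\varepsilon<1$ and put $\eta=\varepsilon/6$. Choose a cover $\mathcal P$ by regions of diameter less than $\varepsilon$, and a Borel partition of $X$ into sets $E_P\subseteq P$. Let $\kappa(\omega)$ be the index $P$ with $\psi(\omega)\in E_P$. For some $k$, the function $\kappa$ agrees with a function of $\omega_1\dots\omega_k$ outside a set of probability less than $\eta$. Choose $q$ by Lemma 3.3.

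The map $\Theta(\omega)=(\omega_1,\Phi(\sigma\omega))\in S$ has law $\nu$, and $h\circ\Theta=\Phi$. So there is a Borel partition $(B'_P)$ of $S$ such that $\Theta(\omega)\in B'_{\kappa(\omega)}$ outside a set of probability less than $2\eta$.

By Lemma 4.2(ii), the weights $b_P=(1-\eta)\mu(E_P)+\eta\beta_P$ fit $\mathcal P$. They satisfy $\frac12\sum_P|b_P-\nu(B'_P)|<3\eta$. By reassigning a set of measure less than $3\eta$, we obtain a partition $(B_P)$ with $\nu(B_P)=b_P$.

Apply Theorem 5.2. Write $\gamma_i(t)=\gamma(i,t)$, and define

$$f_i=\gamma_i\circ\pi\qquad(i=0,1).$$

Since $\pi\circ\gamma_i=h_i$, we have

$$f_{iw}=\gamma_i\circ h_w\circ\pi \tag{11}$$

for every word $w$. The $h_i$ are contractions and the $\gamma_i$ are uniformly continuous, so the IFS is weakly hyperbolic. By (11), its state map is $\Psi=\gamma\circ\Theta$, which has law $\mu$.

Finally, outside a set of probability less than $2\eta+3\eta+\eta=\varepsilon$, both $\Psi(\omega)$ and $\psi(\omega)$ lie in the region $\kappa(\omega)$. This region has diameter less than $\varepsilon$. $\square$

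## 6 Forgetful Rules and Learning Automata

The forgetful nets in [6] are obtained by altering a learning rule, and the limiting distribution depends on the alteration. On the spaces considered here, a rule can be made forgetful while a given stationary distribution is kept exactly.

We use the following standard form of Rokhlin's lemma. For $r\ge1$ and $\eta>0$, there is a Borel set $B\subseteq\Sigma$ such that the sets $\sigma^{-j}B$, $0\le j<r$, are disjoint and have total probability greater than $1-\eta$. To obtain it, take a cylinder of probability less than $\eta/r$. Let $B$ consist of those $\omega$ whose first entrance time into the cylinder is a positive multiple of $r$.

**Theorem 6.1** *Let $X$, $\mu$, $p_0$, $p_1$ be as in Theorem 2.1. Let $g_0,g_1:X\to X$ be Borel maps with $\mu=p_0\,\mu\circ g_0^{-1}+p_1\,\mu\circ g_1^{-1}$. For every $\varepsilon>0$, there is a weakly hyperbolic IFS $\{X;f_0,f_1;p_0,p_1\}$ which generates $\mu$ and satisfies*

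$$\mu\{x:d(f_ix,g_ix)\ge\varepsilon\}<\varepsilon\qquad(i=0,1).$$

**Proof.** Take $\eta>0$ with $6\eta<\varepsilon\min(p_0,p_1)$, take $r>1/\eta$, and let $B$ be as above. Choose a Borel map $\zeta:B\to X$ whose conditional law is $\mu$. Put

$$\psi(\omega)=g_{\omega_1\dots\omega_j}\,\zeta(\sigma^j\omega)\qquad(\omega\in\sigma^{-j}B,\ 0\le j<r).$$

The first $j$ letters are independent of $\sigma^j\omega$, so $\psi$ has conditional law $\mu$ on each $\sigma^{-j}B$. Define $\psi$ with conditional law $\mu$ on the rest of $\Sigma$ as well. Then $\psi$ has law $\mu$, and $\psi(\omega)=g_{\omega_1}\psi(\sigma\omega)$ outside a set of probability less than $2\eta$.

By Lusin's theorem, both $g_i$ are continuous on a compact set $C$ with $\mu(C)>1-\eta$. Choose $0<\delta<\min(\eta,\varepsilon/2)$ such that $d(g_ix,g_iy)<\varepsilon/2$ whenever $x,y\in C$ and $d(x,y)<\delta$. Apply Theorem 2.1 to $\psi$ with error $\delta$.

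Outside a set of probability less than $6\eta$, the above identity for $\psi$ holds, the points $\Psi(\sigma\omega)$ and $\psi(\sigma\omega)$ lie in $C$, and $d(\Psi,\psi)<\delta$ at both $\omega$ and $\sigma\omega$. By (2), the point $x=\Psi(\sigma\omega)$ then satisfies $d(f_{\omega_1}x,g_{\omega_1}x)<\varepsilon$. This point has law $\mu$ and is independent of $\omega_1$. Hence the exceptional set for the letter $i$ has measure at most $6\eta/p_i<\varepsilon$. $\square$

The theorem applies even when $g_0$ and $g_1$ are both the identity.

In [6], the binary reward-penalty automaton is reduced to two maps with state-independent probabilities. In a general learning automaton, the probabilities depend on the state. An approximate reduction is still possible under our hypotheses, and it does not require the process to be Markov.

**Theorem 6.2** *Let $X$, $\mu$, $p_0$, $p_1$ be as in Theorem 2.1, and let $(Z_j)$ be a stationary $X$-valued process with $Z_0$ of law $\mu$. Then $(Z_j)$ is a limit, in the sense of weak convergence of finite-dimensional distributions, of the stationary chains of weakly hyperbolic systems $\{X;f_0,f_1;p_0,p_1\}$, each of which generates $\mu$.*

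**Proof.** With $B$ as above, choose $(\zeta_0,\dots,\zeta_{r-1}):B\to X^r$ whose conditional law is that of $(Z_0,\dots,Z_{r-1})$. Put $\psi(\omega)=\zeta_j(\sigma^j\omega)$ on $\sigma^{-j}B$, and extend $\psi$ so that it has law $\mu$.

For $k\le j<r$, the conditional law of $(\psi(\sigma^k\omega),\dots,\psi(\omega))$ on $\sigma^{-j}B$ is that of $(Z_0,\dots,Z_k)$. These sets have total probability greater than $1-\eta-k/r$.

Apply Theorem 2.1 with error $\eta$. By (2), $(\Psi(\sigma^k\omega),\dots,\Psi(\omega))$ is a segment of the stationary chain of the IFS. Its entries are within $\eta$ of the corresponding values of $\psi$, outside a set of probability at most $(k+1)\eta$. Now let $r\to\infty$ and $\eta\to0$. $\square$

The state simplex of an automaton with at least four actions has the disjoint arcs property. Theorem 6.2 therefore applies to any such automaton, run from a stationary distribution which is non-atomic and has full support.

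## 7 Distributions Which Cannot Be Generated

In this section, an IFS may have any finite number $N$ of maps and any positive probabilities. By Hata's result [10], local connectedness cannot be omitted from Theorem 2.1. We show that neither non-atomicity nor the disjoint arcs property can simply be omitted.

**Proposition 7.1** *Every continuum with more than one point carries an atomic probability measure of full support which no weakly hyperbolic IFS generates.*

**Proof.** Take a dense sequence of distinct points $x_j$, with masses $a_j$ proportional to $1/j!$. Suppose that an IFS generates this measure, and choose $J$ with $a_{J+1}<a_J\min_ip_i$. For $j\le J$, the point $f_ix_j$ has mass at least $p_ia_j>a_{J+1}$. So every $f_i$ maps $\{x_1,\dots,x_J\}$ into itself. This finite set then contains $\Psi(\Sigma)$, which contradicts full support. $\square$

**Theorem 7.2** *There is a dendrite carrying a non-atomic probability measure of full support which no weakly hyperbolic IFS generates.*

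**Proof.** We construct two increasing sequences of finite trees, one with odd indices and one with even indices. Start with $X_1=[-1,0]$ and $X_2=[0,1]$.

In each $X_n$, choose a finite $2^{-n}$-dense set $G_n$ which omits $0$. For $n\ge3$, require $G_n$ to contain the tips of all the arcs added in forming $X_n$. To form $X_{n+2}$ from $X_n$, attach

$$d_n=2^n\big(|G_1|+\dots+|G_{n+1}|\big)$$

arcs of length $2^{-n}$ at every point of $G_n$. The completion $X$ of the union of all these trees is a dendrite. It consists of an odd half and an even half, which meet at $0$.

For $g\in G_n$, each of the $d_n$ arcs attached at $g$ begins a component of $X\setminus\{g\}$. We call this component an *$n$-branch* and $g$ its *gate*. The $n$-branches are pairwise disjoint and lie in the half of the same parity as $n$.

Choose $y_k$ uniformly in $G_k$. Given $y_n\in G_n$, let $y_{n+2}$ be the tip of a uniformly chosen arc among the $d_n$ attached at $y_n$. Let $\mu_k$ be the law of the limit of this sequence, and put

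$$\mu=\sum_{k\ge1}2^{-k}\mu_k.$$

If $n\ge k$ has the parity of $k$, then $\mu_k$ is carried by the $n$-branches and gives each of them mass at most $1/d_n$. Hence $\mu$ is non-atomic. The sets $G_k\cup G_{k+1}$ become dense in $X$, and the limit lies within $2^{1-k}$ of $y_k$. So $\mu$ has full support.

Let $U_n$ be the union of the $n$-branches and the $(n+1)$-branches. For $x\in U_n$, let $A_n(x)$ be the non-degenerate arc from $x$ to the gate of its branch in $U_n$. Then

$$A_n(x)=A_{n+1}(x)\quad\text{if }x\in U_n\text{ lies in the half of parity }n+1. \tag{12}$$

Suppose that a weakly hyperbolic IFS with maps $f_1,\dots,f_N$ generates $\mu$. Remove from $U_n$ every branch which meets $\bigcup_if_i(G_n\cup G_{n+1})$, and call the remainder $V_n$. At most $N(|G_n|+|G_{n+1}|)$ branches are removed. So $\mu_k(X\setminus V_n)\le N2^{-n}$ for $k\le n$, and

$$\mu(X\setminus V_n)\le(N+1)2^{-n}. \tag{13}$$

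Let $x\in U_n$ and $f_ix\in V_n$. The continuum $f_iA_n(x)$ contains $f_ix$. It also contains the image of a gate, which lies outside the branch of $f_ix$. It must therefore pass through the gate of that branch, and so

$$A_n(f_ix)\subseteq f_iA_n(x). \tag{14}$$

Choose $\omega$ at random and put $x_j=\Psi(\sigma^j\omega)$. Each $x_j$ has law $\mu$, and $x_j=f_{\omega_{j+1}}x_{j+1}$.

Since $\Psi$ is onto, each half contains $f_wX$ for some word $w$. The point $x_j$ lies in that half whenever $\sigma^j\omega$ begins with $w$. Thus the probability that a given half contains no $x_j$ with $n^2\le j<(n+1)^2$ is exponentially small in $n$. By this, (13) and the Borel–Cantelli lemma, there are $\omega$ and $n_0$ such that, for all $n\ge n_0$:

(i) $x_j\in V_n$ for all $j\le(n+1)^2$;

(ii) $x_{j_n}$ lies in the half of parity $n+1$, for some $j_n$ with $n^2\le j_n<(n+1)^2$.

Let $w_n$ be the word formed by the letters of $\omega$ in positions $j_n+1,\dots,j_{n+1}$. By (12) and repeated use of (14),

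$$A_n(x_{j_n})=A_{n+1}(x_{j_n})\subseteq f_{w_n}A_{n+1}(x_{j_{n+1}})\qquad(n\ge n_0).$$

Consequently, the non-degenerate arc $A_{n_0}(x_{j_{n_0}})$ lies in $f_wX$ for arbitrarily long words $w$. This contradicts weak hyperbolicity. $\square$

This dendrite has uncountably many cut points, so it is the attractor of a weakly hyperbolic IFS by [12]. The obstruction therefore lies in the measure.

Our results do not decide whether Corollary 2.2 holds for all Peano continua without local cut points. In particular, they do not cover surfaces or the Sierpiński carpet.
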